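# The Epidemic Threshold of Random Geometric Networks Beyond the Mean Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We locate the threshold of the stochastic SIS epidemic (the contact process) on the Poisson random geometric graph in $\mathbb R^d$, for fixed $d\ge2$ and mean degree $N\to\infty$. In three dimensions, the critical ratio of recovery rate to infection rate is $N+(c_3+o(1))(\log N)/N$, where $c_3=\frac{1000}{9\pi}(1+\frac\pi3-\sqrt3)\approx11.15$. For $d\ge4$ it is $N+(c_d+o(1))/N$, where $c_d$ is an explicit positive integral. In the plane we obtain only a bound: the ratio is within $(\log N)^{o(1)}$ of $N$. The proof replaces the adjacency matrix by an operator that describes the network and the epidemic together, and computes an approximate eigenvalue of this operator to second order. For $d\ge3$, the result gives the largest connectivity radius that tames an infection, to the same precision.

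## I. Introduction

How densely can a network be connected before a virus is able to persist in it? For a mean-field model with infection rate $\beta$ and recovery rate $\delta$, Wang et al. [1] showed that an infection dies out if the adjacency matrix satisfies $\lambda_{\max}<\delta/\beta$. Ganesh et al. [2] proved this for the stochastic epidemic. Preciado and Jadbabaie [3] computed spectral moments of random geometric graphs (RGGs) in order to turn the condition into a rule for choosing the connectivity radius.

The spectral condition is only sufficient. At fixed mean degree $N$ it fails in large RGGs, because $\lambda_{\max}$ diverges with the size of the network. The true critical value $\tau_c$ of $\delta/\beta$ is nevertheless finite, as Ménard and Singh [4] proved, and Can showed that it is of order $N$ (see [5]). We know of no sharper published estimate.

More is known for long-range lattices of degree $N$. Refining [6], Durrett and Perkins [7] proved that $N-\tau_c$ tends to a positive constant for $d\ge3$ and grows like $\log N$ for $d=2$. Their constant is a sum of closed-walk volumes of the kind computed in [3]. For $d>4$, van der Hofstad and Sakai [8] reduced the error to $O(1/N)$, leaving its coefficient undetermined. Formal expansions in random media appear in [9], [10].

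In this paper, we find the first nonzero term of $\tau_c-N$ for RGGs of every dimension $d\ge3$. Two effects compete. Transmissions to nodes that are already infected are wasted, while fluctuations in the density of nodes help the virus. These effects cancel exactly at the order of the lattice correction. At the next order they leave the integral of a square, so the threshold lies strictly above the mean degree.

We use the Fock space formalism of Doi [11] and a truncated resolvent as in [12]. The separation of diagonal and off-diagonal terms is familiar from point interactions [13]. The final steps adapt Klein's multiscale method [14] and the block construction of [6].

Section II describes the model and states the result. Section III computes the growth rate of the infection averaged over the network. Section IV transfers this rate to a typical fixed network. Section V deduces extinction and survival, and gives the design rule.

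## II. Stochastic Virus Spreading in Random Geometric Graphs

### A. Random Geometric Graphs

Place $n$ independent uniform nodes on the unit torus and join those within distance $r$. Put $N=nV^{(d)}r^d$, where $V^{(d)}$ is the volume of the unit ball. We rescale space so that the connection ball has volume one. As $n\to\infty$, the nodes become a Poisson process $\mathcal P$ of intensity $N$ in $\mathbb R^d$.

Let $K$ be the indicator of the connection ball, and define
$$\kappa(p)=\int e^{ip\cdot x}K(x)\,dx,\qquad \omega(p)=1-\kappa(p)\asymp\min(|p|^2,1).$$
The function $\kappa$ and its derivatives are $O(w)$, where $w(p)=(1+|p|)^{-(d+1)/2}$. We write $\int_p$ for $(2\pi)^{-d}\int dp$.

The symbols $\mathbb P,\mathbb E$ refer to the graph, and superscripts, as in $\mathbb E^{x,y}$, indicate added nodes. The symbols $P,E$ refer to the epidemic on a fixed graph.

### B. The Spreading Process and Its Threshold

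Each infected node recovers at rate $\delta$ and infects each neighbor at rate $\beta$. Let $\tau_c(N)$ be the infimum of the ratios $\delta/\beta$ for which, almost surely, every finite infection dies out.

We take $\delta=1$ and $\beta=\lambda/N$, and construct the process from Poisson recovery marks and infection arrows [15]. The set $\xi_t^X$ consists of the nodes reached at time $t$ by infection paths from $X\times\{0\}$. Put
$$M_t(x,y)=P(y\in\xi^x_t),\qquad A(x,y)=K(x-y)/N.$$
Time reversal shows that $M_t$ is symmetric. Entrywise,
$$M_{s+t}\le M_sM_t,\qquad M_t\le e^{t(\lambda A-I)}.\tag{1}$$

We use three standard inequalities.

- *Harris' inequality* [15]. Increasing events of the construction are positively correlated, and so are decreasing events.
- *The tree-graph inequality* [16], [17]. The probability $P(X\subset\xi^o_t)$ is at most a sum over binary trees with root $(o,0)$ and leaves $X\times\{t\}$. Each edge carries a factor $M$, and each branching, which occurs at an arrow, carries a factor $\lambda A$. Arrows are summed over and their times are integrated. With several initial nodes, trees become forests.
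- *Freedman's inequality* [18]. For a martingale with jumps at most $a$, the probability of moving by $x$ while the predictable variation is at most $v$ is at most $2\exp(-x^2/(2v+2ax))$.

**Theorem 1.** *Fix $d\ge2$ and let $N\to\infty$.*

*(i) If $d=3$, then*
$$\tau_c(N)=N+(c_3+o(1))\frac{\log N}{N},\qquad c_3=\frac{1000}{9\pi}\Big(1+\frac\pi3-\sqrt3\Big).$$

*(ii) If $d\ge4$, then $\tau_c(N)=N+(c_d+o(1))/N$. Here, with $p_3=-p_1-p_2$ and $\omega_i=\omega(p_i)$,*
$$c_d=\frac12\int_{p_1}\int_{p_2}\frac{\kappa(p_3)^2\,(\omega_1-\omega_2)^2}{\omega_1\omega_2\omega_3(\omega_1+\omega_2)(\omega_1+\omega_2+\omega_3)}\in(0,\infty).\tag{2}$$

*(iii) If $d=2$, then $|\tau_c(N)-N|\le(\log N)^{o(1)}$.*

### C. Choice of Scales

Put $\ell=\log N$ and $g=N^{-1/2}$. Fix $\vartheta\in(0,1)$ and define the following parameters.

| | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|
| $B$ | $0$ | $c_3\ell$ | $c_d$ |
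| $\epsilon$ | $\ell^\vartheta/N$ | $\vartheta\ell/N^2$ | $\vartheta/N^2$ |
| $\alpha(t)$ | $t/N$ | $\sqrt t/N$ | $\ell^2/N$ |
| $z_0$ | $\ell^{3\vartheta/2}/N$ | $\ell^{5/4}/N^2$ | $N^{-31/20}$ |
| $\sigma$ | $1/4$ | $1/4$ | $1/2$ |
| $L_0$ | $\lceil e^{(\log\ell)^2}\rceil$ | $\lceil e^{(\log\ell)^2}\rceil$ | $\lceil N\rceil$ |

Set
$$\lambda=1-B/N^2+\gamma,\qquad\gamma=\pm\epsilon.$$
Since $\vartheta$ is arbitrary, Theorem 1 follows once we prove, for large $N$, extinction when $\gamma=-\epsilon$ and survival when $\gamma=\epsilon$.

Let $T=C_*/\epsilon$, where $C_*\ge2$ depends only on $d$ and is chosen in Section V-B. Other constants $c,C$ may depend on $d$ and $\vartheta$. In Sections III and IV, $\mathcal P$ lives on a torus $\mathbb T$ of side $10L_0\sqrt T$.

The function $\alpha(t)$ measures the strength of the two competing effects at time $t$. For $1\le t\le T$,
$$\Big(\int_0^t\sqrt{u(s)}\,ds\Big)^2\le C\alpha(t),\qquad u(s):=N^{-1}(1+s)^{-d/2}.\tag{3}$$

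The symbol $\lesssim$ hides a factor $C(\log\ell)^C$. As $\alpha(T)\le\ell^{-c}$, such factors are smaller than any power of $1/\alpha$. The table gives, for $z\in[z_0,1]$,
$$|\lambda-1|\le C\epsilon\le Cz\,\alpha(1/z)^{1/3},\qquad z_0\,\alpha(1/z_0)^{1/2}\le\epsilon\,\ell^{-c}.\tag{4}$$

## III. Spectral Analysis of the Averaged Dynamics

In this section we estimate
$$\hat m_t(k)=\mathbb E^0\sum_x e^{ik\cdot x}M_t(0,x)$$
for $k$ in the dual lattice of $\mathbb T$.

### A. An Operator for the Network and the Epidemic

For nonempty $X\subset\mathcal P$, let
$$\Psi_t(X)=(N|\mathbb T|)^{-1/2}\sum_{o\in\mathcal P}e^{ik\cdot o}P(X\subset\xi_t^o).$$
The forward equation is $\partial_t\Psi_t=\mathcal L\Psi_t$, where
$$\mathcal L\Psi(X)=-|X|\Psi(X)+\lambda\sum_{x\in X}\sum_{y\ne x}A(x,y)\big[\Psi((X\setminus x)\cup y)-\Psi(X\cup y)\big].$$

Regard $\Psi$ as a function of $X$ and $Y=\mathcal P\setminus X$, with $\|\Psi\|^2=\mathbb E\sum_X|\Psi(X)|^2$. The Mecke formula and the chaos expansion in $Y$ [19] identify this space with a subspace of a bosonic Fock space with two species. Their annihilation operators are given by
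$$g\,a_x\Psi=\Psi(X\cup x,Y),\qquad(1+gb_x)\Psi=\Psi(X,Y\cup x).$$
Our subspace consists of the states with at least one $a$-particle. The adjoints satisfy
$$\int a_y^*\phi_y\,dy=g\sum_{y\in X}\phi_y,\qquad\int(1+gb_y^*)\phi_y\,dy=g^2\sum_{y\in Y}\phi_y,$$
where on the right $\phi_y$ is evaluated with $y$ deleted. If $\mathcal N$ counts the $a$-particles, it follows that
$$\mathcal L=-\mathcal N+\lambda\iint K(x-y)\,a_x^*(1+gb_y^*+ga_y^*)(1+gb_x-ga_x)a_y\,dx\,dy.$$

Expanding in $g$,
$$\mathcal L=-H+(\lambda-1)(\mathcal N-H)+\lambda g(V_++V_-^*)+\lambda g^2W.$$
Here $H$ is the sum of $\omega(p)$ over the momenta of the $a$-particles, and
$$V_\pm=\iint K(x-y)\,a_x^*(b_y^*\pm a_y^*)a_y,$$
$$W=\iint K(x-y)\,a_x^*(b_y^*+a_y^*)(b_x-a_x)a_y.$$
Under $e^{-tH}$, the $a$-particles perform independent rate-one walks with step density $K$, and the $b$-particles stay still. With $J=(-1)^{\mathcal N-1}$ we have $\mathcal L^*=J\mathcal LJ$.

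The *level* of a state is its total number of particles. The operators $V_\pm$ raise it by one. The vector $\psi_k=\Psi_0$ is the unit vector of level one with momentum $k$, and $\hat m_t(k)=\langle\psi_k,\Psi_t\rangle$. We use only levels $O(\log\ell)$, so factors polynomial in the level are absorbed by $\lesssim$.

### B. Cancellation at First Order

For $z\in[z_0,1]$, write
$$\alpha=\alpha(1/z),\quad\omega_z=\omega+z,\quad H_z=H+z\mathcal N,\quad R=H_z^{-1},\quad h=(H_z/z)^\sigma\ge1.$$
We replace momentum sums by integrals. For upper bounds this costs a constant. Where exact values matter, the summands are analytic in a strip of width $c\sqrt z$, and Poisson summation gives an error of at most $N^Ce^{-cL_0}$.

**Lemma 2.** *On levels $O(\log\ell)$,*
$$\|gRV_\pm\|^2\lesssim\alpha,\qquad\|ghRV_\pm\|^2\lesssim\alpha^{-3/5},\tag{5}$$
$$g^2\|h^{-1}V_-^*RV_+h^{-1}\|+g^2\|h^{-1}Wh^{-1}\|\lesssim z\alpha.\tag{6}$$
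*For $d=2$, the second bound in (5) improves to $\alpha$.*

*Proof.* The operator $V_\pm$ creates an $a$-particle of momentum $q$ with amplitude $\kappa(q)$, after which $H_z\ge\omega_z(q)$. The quantities in (5) are therefore bounded, in the sense of $\lesssim$, by
$$g^2\int_q\kappa^2\omega_z^{-2}\qquad\text{and}\qquad g^2z^{-2\sigma}\int_q\kappa^2\omega_z^{2\sigma-2}.$$
The first is $O(\alpha)$. The second is $O(\alpha)$, $O(\ell\alpha)$ and $O(1/(Nz))$ in the three columns of the table. Each of these is $O(\alpha^{-3/5})$ because $z\ge z_0$.

In $V_-^*RV_+$, one particle splits into a pair and then a pair merges. There are two kinds of terms.

*The pairs coincide.* Let $p$ be the momentum of the splitting particle, and let $\zeta'$ be the contribution of the other particles to $H_z$. With $q_\pm=q\pm p/2$, the term is multiplication by
$$\int_q\left[\frac{\kappa(q)^2}{\zeta'+\omega_z(q)}-\frac{(\kappa(q_+)+\kappa(q_-))^2}{2(\zeta'+\omega_z(q_+)+\omega_z(q_-))}\right].\tag{7}$$
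The first part comes from density fluctuations and the second from wasted transmissions. The integrand is even in $p$ and vanishes identically when $\zeta'=0$ and $p=0$.

Let $\zeta=\zeta'+\omega_z(p)$ be the value of $H_z$. If $\zeta\le c$, the integrand is thus $O(\zeta w^2/\omega^2)$ for $|q|\ge C\sqrt\zeta$, and it is $O(1/\omega_z)$ for smaller $q$. If $\zeta\ge c$, we bound the two parts separately. In the three columns, (7) is at most $C\log(2\zeta/z)$, $C\sqrt\zeta$ and $C\ell\zeta$ in modulus. After multiplication by $g^2$, each is at most $Cz\alpha(\zeta/z)^{2\sigma}$.

*The pairs differ.* In position space, write $R=\int_0^\infty e^{-tH_z}dt$. Up to sign, the term is a positive kernel. Its integral over outgoing positions is at most the expected time, discounted at rate $z$, that the merging particles spend adjacent.

These two particles descend from distinct incoming particles, at $x$ and $x'$, and at least one of these is an $a$-particle. The expected time is therefore bounded by the Green function of the walk. This is at most $C(1+|x-x'|)^{-4\sigma}$, with an extra factor $z^{-1/2}$ when $d=2$. The adjoint has the same form. By the Schur test, it suffices to bound this multiplication operator.

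Hardy's inequality states that $|x|^{-\theta}\le C|p|^\theta$ as operators, for $0<\theta<d$ [20]. Splitting frequencies at $|p|=1$ gives
$$(1+|x-x'|)^{-4\sigma}\le CH_z^{2\sigma},$$
where $z$ accounts for the zero mode on the torus. This is the bound required in (6). The same Schur test applies to $W$, which acts only on adjacent pairs. ∎

### C. Approximate Eigenvectors

**Lemma 3.** *Let $z\in[z_0,1]$ and $\omega(k)\le2z$. There are a real number $\mu$ and a vector $F$, supported on levels at most $j_*=O(\log\ell)$, such that*
$$\|F-\psi_k\|\lesssim\sqrt\alpha,\qquad\|(\mathcal L-\mu)F\|\lesssim z\sqrt\alpha,\qquad|\mu+\omega(k)|\lesssim z\alpha^{1/3}.$$

*Proof.* We damp the higher levels more strongly. Put $z_2=z_3=z$ and $\alpha_j=\alpha(1/z_j)$, and let
$$z_{j+1}=\min(1,z_j\alpha_j^{-1/20})\qquad(j\ge3).$$
This sequence reaches $1$ in $O(\log\ell)$ steps. Take $j_*$ ten steps later. Write $R_j,h_j$ for $R,h$ at $z_j$.

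On level $j$, define by downward recursion
$$S_j=(\lambda-1)(\mathcal N-H)+\lambda g^2W+\lambda^2g^2V_-^*\widetilde R_{j+1}V_+,\qquad\widetilde R_j=(H_{z_j}-S_j)^{-1},$$
starting with $\widetilde R_{j_*+1}=R_{j_*+1}=0$. Split $S_j=S_j'+S_j''$, where
$$S_j'=\lambda g^2W+\lambda^2g^2V_-^*R_{j+1}V_+.$$
Since $h_{j+1}\le h_j$, (6) gives $\|h_j^{-1}S_j'h_j^{-1}\|\lesssim z_j\alpha_j^{19/20}$.

We claim that $\|S_j''\|\le z_j\alpha_j^{1/4}$ for $2\le j\le j_*$. For $j=j_*$ this follows from (4). Assume it for $j$. As $H_{z_j}\ge z_jh_j^2$, the inverse $\widetilde R_j$ exists and $\|h_j\widetilde R_jh_j\|\le2/z_j$. Put $X_\pm=gR_jV_\pm$. By (5),
$$\|h_j^{-1}S_jX_+\|+\|h_j^{-1}S_j^*X_-\|\lesssim z_j\alpha_j^{13/20}.$$
The resolvent identity now gives $\|g\widetilde R_jV_+\|\lesssim\sqrt{\alpha_j}$, and
$$g^2V_-^*(\widetilde R_j-R_j)V_+=X_-^*S_j'X_++X_-^*S_j''X_++X_-^*S_j\widetilde R_jS_jX_+.\tag{8}$$
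The three terms have norms $\lesssim z_j\alpha_j^{7/20}$, $z_j\alpha_j^{5/4}$ and $z_j\alpha_j^{13/10}$. For $j\ge3$ we have $z_j\alpha_j^{7/20}\le z_{j-1}\alpha_{j-1}^{3/10}$. Together with (4), this proves the claim for $j-1$.

Set $F_1=\psi_k$, $F_j=\lambda g\widetilde R_jV_+F_{j-1}$ and $F=\sum_{j\le j_*}F_j$. By translation invariance, $(S_1-H)\psi_k=\mu\psi_k$ for some $\mu$, which is real because $S_1^*=JS_1J$. Substitution gives
$$\mathcal LF=\mu\psi_k+\sum_{j=2}^{j_*}z_j\mathcal NF_j+\lambda gV_+F_{j_*}.$$
We have $\|F_2\|\lesssim\sqrt\alpha$, the numbers $z_j\|F_j\|$ decrease geometrically, and the last term has norm at most $N^{-4}$.

Finally, (6) on level one and (8) with $j=2$ give
$$\big|\mu-(\lambda-1)+\omega(k)-\lambda^2D\big|\lesssim z\sqrt\alpha,\qquad D:=\langle X_-\psi_k,S_2'X_+\psi_k\rangle.\tag{9}$$
As $|D|\lesssim z\alpha^{7/20}$, all three estimates follow. ∎

### D. The Second-Order Coefficient

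**Lemma 4.** *For $z=z_0$, the number in Lemma 3 satisfies $\mu=\gamma-\omega(k)+o(\epsilon)$.*

*Proof.* By (4) and (9), we must show that $D=B/N^2+o(\epsilon)$. For $d=2$, Lemma 2 gives $|D|\lesssim z\alpha^2$, which suffices.

Let $d\ge3$, let $\Omega$ be the vacuum, and put
$$G=\frac{\kappa}{\omega_z},\qquad\bar G(q)=\frac{\kappa(q)+\kappa(k-q)}{\omega_z(q)+\omega_z(k-q)}.$$
In momentum notation,
$$RV_\pm\psi_k=\int_q a^*_{k-q}\big(G(k-q)b_q^*\pm\tfrac12\bar G(q)a_q^*\big)\Omega.$$
Let $\phi_\pm$ be this vector with $G(k-q)$ replaced by $\bar G(q)$. The two functions differ by $O(\sqrt z\,w\,\omega_z^{-3/2})$, so
$$\|gh(\phi_\pm-RV_\pm\psi_k)\|^2\le C\alpha.$$
By (5) and (6), the replacement changes $D$ by $O(z\alpha)$.

Since $\bar G(q)=\bar G(k-q)$, we have $(b_x-a_x)a_y\phi_+=0$, and hence $W\phi_+=0$. It remains to evaluate $\langle V_-\phi_-,RV_+\phi_+\rangle$.

For $p_1+p_2+p_3=k$, put $\omega_i=\omega_z(p_i)$ and $f_i=\kappa(p_i)\sum_{j\ne i}\bar G(p_j)$. Then
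$$V_\pm\phi_\pm=\frac12\int_{p_1}\int_{p_2}f_1\,a_{p_1}^*(b_{p_2}^*\pm a_{p_2}^*)(b_{p_3}^*\pm a_{p_3}^*)\Omega.$$
The components with one, two and three $a$-particles are orthogonal. Thus
$$\langle V_-\phi_-,RV_+\phi_+\rangle=\int_{p_1}\int_{p_2}\left[\frac{f_1^2}{2\omega_1}-\frac{(f_1+f_2)^2}{2(\omega_1+\omega_2)}+\frac{(f_1+f_2+f_3)^2}{6(\omega_1+\omega_2+\omega_3)}\right].$$
We symmetrize and use the identity
$$\sum_{\emptyset\ne I\subset\{1,2,3\}}(-1)^{|I|-1}\frac{(\sum_If_i)^2}{\sum_I\omega_i}=\sum_{i<j}\frac{\omega_1\omega_2\omega_3\,(f_i/\omega_i-f_j/\omega_j)^2}{(\omega_i+\omega_j)(\omega_1+\omega_2+\omega_3)}.$$
It holds because both sides are quadratic forms in $f$ with the same off-diagonal coefficients, and both have $(\omega_1,\omega_2,\omega_3)$ in their kernel. The inner product therefore equals
$$\frac12\int_{p_1}\int_{p_2}\frac{\omega_1\omega_2\omega_3\,(f_1/\omega_1-f_2/\omega_2)^2}{(\omega_1+\omega_2)(\omega_1+\omega_2+\omega_3)}.\tag{10}$$
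The two largest $\omega_i$ are comparable, so the integrand is at most
$$C\sum_{i<j}\frac{w(p_i)^2w(p_j)^2}{\omega_1\omega_2\omega_3}.\tag{11}$$
At $z=0$ and $k=0$ we have
$$\frac{f_1}{\omega_1}-\frac{f_2}{\omega_2}=\frac{\kappa(p_3)(\omega_2-\omega_1)}{\omega_1\omega_2\omega_3},$$
and (10) becomes (2). For $d\ge4$, dominated convergence finishes the proof.

Let $d=3$ and fix a large constant $\Lambda$. By (11), the region where some $|p_i|$ lies outside $[\Lambda\sqrt z,1/\Lambda]$ contributes $O(\log\Lambda)$. Elsewhere we may set $z=0$, $k=0$, $\kappa=1$ and $\omega=D_0|p|^2$, with total error $O(\ell/\Lambda)$. Here $D_0=\frac1{10}(3/4\pi)^{2/3}$.

In terms of the lengths $x_i=|p_i|$, we have $dp_1dp_2=8\pi^2x_1x_2x_3\,dx_1dx_2dx_3$. Put $(x_1,x_2)=\rho(\cos\frac\theta2,\sin\frac\theta2)$, and integrate $x_3$ between $\rho\sqrt{1-\sin\theta}$ and $\rho\sqrt{1+\sin\theta}$. The coefficient of $\int d\rho/\rho$ is $I/(16\pi^4D_0^3)$, where
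$$\begin{aligned}I&=\int_0^{\pi/2}\frac{\cos^2\theta}{\sin\theta}\log\frac{(1+\sin\theta)(2-\sin\theta)}{(1-\sin\theta)(2+\sin\theta)}\,d\theta\\&=\int_{1/2}^1\int_0^{\pi/2}\frac{2\cos^2\theta}{1-v^2\sin^2\theta}\,d\theta\,dv=\int_{1/2}^1\frac{\pi\,dv}{1+\sqrt{1-v^2}}=\pi\Big(1+\frac\pi3-\sqrt3\Big).\end{aligned}$$
This coefficient is $c_3$. Since $\log z_0^{-1/2}\sim\ell$, the integral (10) is $(c_3+o(1))\ell$. ∎

**Lemma 5.** *Let $t\le T$. Suppose that the part of $\Psi_s$ with $|X|\le j_*+1$ has norm $O(1)$, for all $s\le t$ and all $k$. Then, uniformly in $k$,*
$$\hat m_t(k)=e^{t(\gamma-\omega(k))}+o(1).\tag{12}$$
*If $1\le t\le1/z_0$, then also $\hat m_t(0)=1+O(\alpha(t)^{1/4})$.*

*Proof.* Differentiate $\langle JF,\Psi_s\rangle$ and use $\mathcal L^*=J\mathcal LJ$. Lemma 3 gives
$$|\hat m_t(k)-e^{t\mu}|\lesssim\sqrt\alpha\Big(1+z\int_0^te^{s\mu}ds\Big).$$
If $\omega(k)\le z_0$, take $z=z_0$ and apply Lemma 4 and (4). Otherwise take $z=\min(\omega(k),1)$, so that both $\mu$ and $\gamma-\omega(k)$ are $-(1+o(1))\omega(k)$. For the last assertion take $z=1/t$. ∎

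Let $\varrho_t$ be the law at time $t$ of the rate-one walk with step density $K$. By (12),
$$\mathbb E^xM_t\varphi(x)=e^{\gamma t}(\varrho_t*\varphi)(x)+o(1)\tag{13}$$
whenever the Fourier coefficients of $\varphi$ have bounded absolute sum. This covers translates and dilates, by factors up to $\sqrt T$, of a fixed smooth function that is constant outside a ball.

## IV. From the Averaged Dynamics to a Fixed Network

We now verify the hypothesis of Lemma 5 and show that $M_t$ is close to its mean. The two statements are proved together, by induction on time.

### A. Diffusive Graphs

For $\Lambda\ge2$, call the graph *$(t,\Lambda)$-diffusive* if every connection ball holds at most $\Lambda N$ nodes and, for all $s\le t$ and all nodes $x,y$,
$$M_s1(x)\le\Lambda,\qquad M_s(x,y)\le e^{-s}1_{x=y}+\Lambda u(s).$$
By (1), such a graph is also $(2t,C\Lambda^2)$-diffusive. Let $\nabla_y$ denote the change caused by adding a node at $y$.

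**Lemma 6.** *Let the graph be $(t,\Lambda)$-diffusive, with $1\le t\le T$.*

*(a) For $s\le t$, we have $\sum_{|X|=j}|\Psi_s(X)|^2\le\Lambda^C(\Lambda^Cj\,\alpha(t))^{j-1}$.*

*(b) Adding a node anywhere gives a $(t,\Lambda^C)$-diffusive graph.*

*(c) Let $Z=M_t\varphi(x)$ with $|\varphi|\le1$, or $Z=M_t(x,x')/u(t)$ with $x\ne x'$. Then*
$$|\nabla_yZ|\le\Lambda^C\ell/N,\qquad N\int|\nabla_yZ|^2dy\le\Lambda^C\alpha(t).$$

*Proof.* (a) Use the tree-graph inequality. A branching and its two outgoing edges form the kernel $\lambda M_v(o,x)(AM_{v'})(o,y)$ from $\ell^2(\mathcal P)$ to $\ell^2(\mathcal P^2)$. Its squared norm is the norm of the entrywise product of $M_v^2$ and $\lambda^2AM_{v'}^2A$. By row sums, this is at most $\Lambda^Cu(v')$.

The durations $v'$, one for each branching, determine the branching times by a triangular change of variables. By (3), each branching thus contributes $\Lambda^C\sqrt{\alpha(t)}$ to the norm. There are at most $4^jj!$ trees, and each set $X$ has $j!$ orderings. This gives (a).

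(b) If $\Lambda\ge N^c$, the bound $M\le1$ suffices. Otherwise, split a path at its visits to the new node $y$. An arrival has density at most $\lambda M_sA$, a departure $\lambda AM_s$, and an excursion $\lambda^2(AM_sA)(y,y)$. A stay at $y$ has weight $e^{-s}$.

The first three are at most $\Lambda^Cu(s)$ pointwise, and departures have mass at most $\Lambda^C$. On $[0,T]$ we have $\int u\le C\ell/N$ and $u*u\le C(\ell/N)u$. The sum over the number of excursions is therefore geometric, and (b) follows.

(c) Put $U_x(y)=\int_0^t(M_sA)(x,y)\,ds$. Splitting at the first arrival at $y$ and using (b) gives $|\nabla_yM_t\varphi(x)|\le\Lambda^CU_x(y)$.

A path from $x$ to $x'$ through $y$ visits $y$ before or after time $t/2$. Reversing time in the second case, we obtain
$$\nabla_yM_t(x,x')\le\Lambda^Cu(t)\big(U_x(y)+U_{x'}(y)\big).$$
Finally, $M_sA\le\Lambda^Cu(s)$ and $N\int(M_sA)(x,y)\,dy\le\Lambda$. Minkowski's inequality and (3) give (c). ∎

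### B. Extending the Time Scale

**Lemma 7.** *Let $N^{1/3}\le t_0\le t_1\le T$ and $L_0\le\Lambda\le N^C$ satisfy*
$$T\le\Lambda t_0,\qquad\Lambda^{-1}\le\alpha(t_0)\le\alpha(t_1)\le(\log\Lambda)^{-10}.$$
*Suppose that the graph is both $(t_0,C)$-diffusive and $(t_1,\Lambda)$-diffusive, except with probability $\exp(-\ell^2-\log^5\Lambda)$. Then:*

*(a) for a constant $C'$, it is $(t_1,C')$-diffusive except with probability $\exp(-\log^4\Lambda)$;*

*(b) the conclusions of Lemma 5 hold up to time $t_1$;*

*(c) if $1\le s\le t_1$, $\alpha(s)\ge1/\Lambda$ and $|\varphi|\le C$, then $M_s\varphi(x)$ is within $\alpha(s)^{1/4}$ of its mean under $\mathbb P^x$, except with probability $\exp(-\log^3\Lambda)$.*

*Proof.* Let $q(t)$ be the probability that the graph is not $(t,C')$-diffusive. Suppose that $t\ge t_0$ and $q(t)\le\exp(-\log^4\Lambda)$, and consider times $s\le t':=\min(2t,t_1)$.

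On the $(t,C')$-diffusive event, Lemma 6 applies up to time $t'$ with a constant in place of $\Lambda$. Off this event, we apply it with $\Lambda$. Where the hypothesis of the lemma also fails, we bound all quantities by powers of $N$ and $|\mathcal P|$. By Cauchy–Schwarz, that event contributes at most $\exp(-\frac12\log^5\Lambda)$ to the expectations below.

*Step 1: the mean.* By Lemma 6(a), the squared norm in Lemma 5 is at most $C+\Lambda^{Cj_*}q(t)=O(1)$. Hence (12) holds up to time $t'$.

*Step 2: concentration.* Let $Z$ be as in Lemma 6(c), at time $s$, with $x$ and $x'$ added to $\mathcal P$. Give the Poisson points independent uniform arrival times in $[0,1]$. By the Clark–Ocone formula [21], $Z-\mathbb EZ$ is the compensated Poisson integral of the predictable projection of $\nabla_yZ$.

Split $\nabla_yZ$ according to whether $\mathcal P$ is $(t,C')$-diffusive. The first part gives a martingale with jumps at most $C\ell/N$ and, by Jensen's inequality, predictable variation at most $C\alpha(s)$. We apply Freedman's inequality to it, and Chebyshev's inequality to the second part. When $\alpha(s)\ge1/(C\Lambda)$, this yields
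$$\mathbb P\big(|Z-\mathbb EZ|>\alpha(s)^{1/4}\big)\le q':=\Lambda^C\big(q(t)+e^{-c\log^5\Lambda}\big).\tag{14}$$

*Step 3: a pointwise bound on the mean.* Put $m_s(x)=N\,\mathbb E^{0,x}M_s(0,x)$, and let $t_0\le3s\le t'$. By (1) and the Mecke formula,
$$m_{3s}(x_3-x_0)\le\iint\mathbb E^{x_0,\dots,x_3}[Z_1Z_2Z_3]\,dx_1dx_2+o(s^{-d/2}),\qquad Z_i=NM_s(x_{i-1},x_i).$$
The error accounts for repeated nodes. By (14) and Lemma 6(c), each $Z_i$ is within $o(s^{-d/2})$ of $\bar Z_i=m_s(x_i-x_{i-1})$, except with probability $Cq'$. Since $|\mathbb T|\le\Lambda^Cs^{d/2}$, the exceptional event contributes $o(s^{-d/2})$. Outside it,
$$Z_1Z_2Z_3\le\bar Z_1\bar Z_2\bar Z_3+o(s^{-d/2})\,(Z_2Z_3+\bar Z_1Z_3+\bar Z_1\bar Z_2).$$
The last three products have bounded expected integrals. Hence $m_{3s}\le m_s^{*3}+o(s^{-d/2})$.

The Fourier transform of $m_s$ differs from $\hat m_s$ by $\mathbb E^0M_s(0,0)=o(1)$. By (12) and Parseval's identity,
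$$m_s^{*3}\le\|m_s\|_1^2\,|\mathbb T|^{-1}\sum_{|k|\le1}e^{C_*-s\omega(k)}+o(1)\|m_s\|_2^2.$$
Here $\|m_s\|_1\le e^{C_*}+1$ and $\|m_s\|_2^2=O(s^{-d/2})$. Thus, for $t_0\le s\le t'$ and large $N$,
$$\mathbb E^xM_s1(x)\le C_1,\qquad\mathbb E^{x,y}M_s(x,y)\le C_1u(s),$$
where $C_1$ *does not depend on* $C'$.

*Step 4: all nodes at once.* For each multiple $s\le t'$ of $t_0$, call a node, or a pair of distinct nodes, exceptional if its quantity exceeds twice the bound in Step 3. By (14) and Markov's inequality, except with probability $\Lambda^Cq'$, each such $s$ has at most $1/(\Lambda u(t_0))$ exceptional nodes and $1/(\Lambda u(t_0)^2)$ exceptional pairs.

Any time $v\in[3t_0,t']$ can be written as $s+2s'$, with $s$ a positive multiple of $t_0$ and $s'\in[t_0/2,t_0]$. Then $M_v\le M_{s'}M_sM_{s'}$. The outer factors have row sums at most $C$ and entries at most $Cu(t_0)$.

Exceptional and diagonal terms therefore contribute $o(u(s))$ to each entry, and exceptional nodes contribute $o(1)$ to each row sum. The other terms contribute at most $CC_1u(s)$ and $CC_1$. Times below $3t_0$ are covered by (1). Choosing $C'$ large in terms of $C_1$, we obtain
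$$q(t')\le\Lambda^C\big(q(t)+e^{-c\log^5\Lambda}\big).$$
Only $O(\log\Lambda)$ doublings are needed to reach $t_1$. So the assumption on $q(t)$ persists, and all three assertions follow. ∎

### C. Estimates up to Time $T$

Call an event *$L$-likely* if, for every fixed $p$, it fails with probability at most $L^{-p}$ once $N$ is large.

**Proposition 8.** *(a) The following is $N$-likely. From every node, the infection travels distance $L_0\sqrt T$ by time $TL_0^{3/4}$ with probability at most $e^{-L_0/2}$. If $d\le3$, it also survives to time $T$ with probability at most $\ell^C/T$.*

*(b) For $\varphi$ as in (13), the following is $L_0$-likely. The graph is $(T,C)$-diffusive, and*
$$M_T\varphi(x)=e^{\gamma T}(\varrho_T*\varphi)(x)+o(1)$$
*at all but $NT^{d/2}/L_0$ nodes.*

*Proof. Short times.* Put $\eta=N^{-2/5}$. By Bernstein's inequality and a union bound over a fine grid, except with probability $e^{-N^c}$, every intersection of two connection balls, of volume $v$ say, holds at most $N(v+\eta)$ nodes.

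Let $K'$ be the indicator of the ball with three times the connection radius. Induction on $j$ gives
$$NA^j(x,y)\le\big(K*(K+\eta K')^{*(j-1)}\big)(x-y)\le Ce^{C\eta j}\big(j^{-d/2}+|\mathbb T|^{-1}\big).$$
Also $A1\le1+\eta$. By (1), the graph is $(N^{1/3},C)$-diffusive. It is trivially $(T,N^C)$-diffusive.

*First extension.* Put $T'=T$ if $d\ge4$, and otherwise define $T'$ by $\alpha(T')=\ell^{-11}$. Apply Lemma 7 with $t_0=N^{1/3}$, $t_1=T'$ and $\Lambda=N^C$. Its failure probabilities allow union bounds over all nodes, all integer times and polynomially many test functions. For $d\ge4$ this proves (b).

*Distance travelled.* For dyadic $t\le T'$, let
$$\Xi(t)=\max_{s\in\mathbb Z,\ 0\le s\le t}\ \max_x\sum_yM_s(x,y)e^{|x-y|/\sqrt t}.$$
Fix a large $L$. Choose a smooth function, constant outside a ball, that lies between $e^{\min(|x|,L)}$ and $2e^{|x|}$. Apply (13) and Lemma 7(c) to its dilate by $\sqrt{2t}$, and use (1) for distances beyond $L\sqrt{2t}$. This gives
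$$\Xi(2t)\le C+e^{-(\sqrt2-1)L}\,\Xi(t)^2,$$
with $C$ independent of $L$. Since $\Xi(1)\le C$, the sequence stays bounded. By (1), for all $s$,
$$\sum_yM_s(x,y)e^{|x-y|/\sqrt{T'}}\le C^{1+s/T'}.$$
An infected node stays infected for a unit of time with probability $1/e$. Integrating the last bound over $s\le TL_0^{3/4}+1$, and using $T/T'\le\ell^C$, proves the first claim in (a).

*Survival probability.* Let $d\le3$ and $\pi_t=\max_xP(\xi_t^x\ne\emptyset)$. Comparison with a branching process gives $\pi_2\le1/2$. For integers $2\le s\le T'$, Lemmas 5 and 7 give $M_s1\le1+\delta_s$, where $\delta_s=\alpha(s)^{1/5}$.

For $t\ge s$, Harris' inequality and then Jensen's inequality, conditional on survival to time $s$, give
$$\begin{aligned}\pi_{s+t}&\le\max_xE\big[1-(1-\pi_t)^{|\xi_s^x|}\big]\le\pi_s\big[1-(1-\pi_t)^{(1+\delta_s)/\pi_s}\big]\\&\le(1+\delta_s)\pi_t-c\,\pi_t^2/\pi_s.\end{aligned}$$
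Hence $\pi_{js}\le C\pi_s/j$ for $j\le1/\delta_s$. The steps $s\mapsto s\lfloor1/\delta_s\rfloor$ reach $T'$ after $O(\log\ell)$ iterations. Therefore $\pi_{T'}\le\ell^C/T$, which completes (a).

*Second extension.* For $s\ge2T'$, the event $y\in\xi_s^x$ requires forward survival from $x$ and backward survival from $y$ on disjoint time intervals. As $\alpha(T)\ge1/\ell$,
$$M_s(x,y)\le\pi_{T'}^2\le\ell^Cu(T).$$
The graph is thus $(T,L_0^C)$-diffusive, except with probability $N^Ce^{-\ell^3}$. Apply Lemma 7 again, with $t_0=T'$, $t_1=T$ and $\Lambda=L_0^C$. Markov's inequality bounds the number of exceptional nodes, and (b) follows. ∎

## V. Analysis of Virus Spreading

We return to $\mathbb R^d$. To apply Proposition 8 near a point, we identify opposite faces of the surrounding cube of side $10L_0\sqrt T$. An infection started near the center evolves identically in the two graphs until it has travelled distance $L_0\sqrt T$.

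### A. Extinction Below the Threshold

Let $\gamma=-\epsilon$. The infinite graph contains arbitrarily dense regions, and we must show that they cannot sustain one another.

Put $L_{i+1}=L_i^{50d}$ and $\Theta_i=\lceil\exp(L_i^{1/4})\rceil$. Tile space by nested *$i$-cubes* of side $L_i\sqrt T$. Let $Q^+$ be the union of an $i$-cube $Q$ and the $i$-cubes that touch it.

The block $Q\times[j\Theta_i,(j+1)\Theta_i)$ *leaks* if an infection path starting in it leaves $Q^+$ or reaches time $(j+2)\Theta_i$. Call $Q$ *bad* if, given the graph, this has probability greater than $\exp(-L_i^{1/2})$. Badness depends only on the nodes in the surrounding $5^d$ cubes.

**Lemma 9.** *An $i$-cube is bad with probability at most $L_{i+1}^{-2d}$.*

*Proof. The initial scale.* Apply Proposition 8 with $\varphi=1$. Then $M_T1\le1/2$ outside the exceptional nodes. By (1), the numbers $v_j=\max_xM_{jT}1(x)$ satisfy
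$$v_{j+1}\le v_j/2+Cv_{j-1}/L_0,$$
so they decay exponentially.

Together with Proposition 8(a), this shows that paths from a fixed node and time cause a leak with probability at most $\exp(-cL_0^{3/4})$. By Harris' inequality, allowing all starting times in a unit interval costs a factor $e$. A union bound over $N^C\Theta_0$ nodes and intervals proves the case $i=0$.

*Dense regions.* Call a cube of side $L\sqrt T$ *mortal* if the infection confined to it, started from all its nodes, dies by time $2T$ with probability at least $\exp(-L^{6d})$. We claim that this is $L$-likely, uniformly in $L\ge L_0$.

If $L\ge N$, it is $L$-likely that the cube has at most $CL^{2d+1}$ nodes. With probability at least $\exp(-CL^{4d+2})$, they all recover within unit time and no arrow occurs.

If $L<N$, then $d\le3$. Apply Proposition 8(a) to polynomially many tori covering the cube, and put $\bar\pi=\ell^C/T$. By time reversal and Markov's inequality, with probability at least $1/2$ at most $CNL^dT^{d/2}\bar\pi$ nodes are infected at time $T$. By Harris' inequality, their infections all die by time $2T$ with probability at least
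$$\exp(-CNL^dT^{d/2}\bar\pi^2)\ge\exp(-L^d\ell^C).$$
This proves the claim.

*The induction.* Let $Q$ be an $(i+1)$-cube, and put $J_0=150d\cdot5^d$. Among any $J_0$ cubes of scale $i$, there are $150d$ whose badness is independent. So $Q^+$ contains $J_0$ bad $i$-cubes with probability at most $(CL_{i+1}^{-d})^{150d}$.

Except with probability $L_{i+2}^{-2d}$, it therefore contains fewer than $J_0$, and each of its $i$-cubes is the center of a mortal cube of side $L_i^2\sqrt T$. We show that $Q$ is then good.

A path from $Q$ that leaves $Q^+$ crosses $L_{i+1}/L_i$ concentric layers of $i$-cubes. Some $n'\ge cL_{i+1}/L_i$ consecutive layers, not including the last, contain no bad cube. The path thus visits a connected set of $n'$ blocks over good cubes, and all these blocks leak.

Before time $2\Theta_{i+1}$, there are at most $CL_{i+1}^d\Theta_{i+1}C^{n'}$ such sets. Each contains $cn'$ blocks that leak independently. The probability of leaving $Q^+$ by that time is at most
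$$\exp\big(2L_{i+1}^{1/4}+Cn'-cn'L_i^{1/2}\big)\le\tfrac12\exp(-L_{i+1}^{1/2}).$$

It remains to treat paths that stay in $Q^+$ throughout $[\Theta_{i+1},2\Theta_{i+1}]$. In a window $[j\Theta_i,(j+2)\Theta_i]$, require two things:

- no block over a good cube of $Q^+$ in the first half of the window leaks;
- the confined infection in the mortal cube around each bad cube, started from all its nodes, dies within time $2T$.

By Harris' inequality, both hold with probability at least $\frac12\exp(-J_0L_i^{12d})$. A path crossing the window would then spend its first half in one cluster of bad cubes, and hence in one mortal cube. This is impossible.

There are at least $\Theta_{i+1}/(3\Theta_i)$ disjoint, independent windows. Since $L_{i+1}^{1/4}=L_i^{12.5d}$, all are crossed with probability at most $\frac12\exp(-L_{i+1}^{1/2})$. ∎

For large $i$, a bounded set lies in $2^d$ cubes of scale $i$. By Lemma 9, the probability that its infection reaches time $2\Theta_i$ tends to zero. This proves extinction.

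### B. Survival Above the Threshold

Let $\gamma=\epsilon$. For $(i,j)\in\mathbb Z_+^2$, put
$$Q_{ij}=\sqrt T\big((i,j,0,\dots,0)+[0,1)^d\big).$$
Its *successors* are $Q_{i+1,j}$ and $Q_{i,j+1}$. In this subsection, an infection started in one of these cubes $Q$ is confined to the concentric cube of side $3L_0\sqrt T$.

A node $x\in Q$ is *fertile* if $E|\xi_T^x\cap Q'|\ge3$ for both successors $Q'$. By the central limit theorem, we can fix $C_*$ so that $e^{C_*}\varrho_T*\varphi\ge4$ on $Q$ for a smooth bump $\varphi\le1_{Q'}$.

Call $Q$ *regular* if its torus is $(T,C)$-diffusive, it holds at least $NT^{d/2}/2$ nodes, and it and its successors hold at most $CNT^{d/2}/L_0$ infertile nodes. By Proposition 8, regularity is $L_0$-likely.

Let $\nu=\lceil T/\sqrt{\alpha(T)}\rceil$. A *seed* of $Q$ is a set $Y\subset Q$ of at most $\nu$ nodes with $E|\xi_T^Y\cap Q'|\ge2\nu$ for both successors.

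**Lemma 10.** *A regular cube has a seed. For each of its seeds $Y$, the set $\xi_T^Y$ contains a seed of each successor with probability at least $1-Ce^{-c\nu/T}$.*

*Proof. Concentration.* Suppose that $\Phi(X)$ changes by at most $C$ when one node is added to $X$. Since $\xi_t^{X\cup x}=\xi_t^X\cup\xi_t^x$, the Doob martingale of $\Phi(\xi_T^Y)$ has jumps at most $C$. Its predictable variation is at most $CI$, where $I=\int_0^T|\xi_s^Y|\,ds$.

We have $EI\le C_2\nu T$, and the Doob martingale of $I$ has jumps at most $CT$. Stop it when the running integral reaches $2C_2\nu T$. Freedman's inequality gives $P(I>2C_2\nu T)\le2e^{-c\nu/T}$. A second application gives
$$P\big(|\Phi(\xi_T^Y)-E\Phi(\xi_T^Y)|>\nu/2\big)\le Ce^{-c\nu/T}.\tag{15}$$

*Overlaps.* For $x\ne x'$, the time-reversed tree-graph inequality gives
$$E|\xi_T^x\cap\xi_T^{x'}|\le\Gamma(x,x'):=C\int_0^T(M_sAM_s)(x,x')\,ds,$$
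where $M$ is the kernel on the torus. Write $\Gamma(X)$ for the sum over distinct pairs in $X$. The row sums of $\Gamma$ are at most $CT$. Using the tree-graph inequality again,
$$E\,\Gamma(\xi_T^Y)\le C\nu^2Tu(T)+C\nu\int_0^T\!\!\int_0^Tu(\max(s,s'))\,ds\,ds'\le C\nu\sqrt{\alpha(T)}.$$

*Renewal of seeds.* The expected number of infertile nodes in $\xi_T^Y\cap Q'$ is at most $C\nu/L_0$. Apply (15) to $|X\cap Q'|$. With probability $1-o(1)$, the set $\xi_T^Y\cap Q'$ contains a set $Y'$ of $\nu$ fertile nodes with $\Gamma(Y')=o(\nu)$. Inclusion–exclusion then gives
$$E|\xi_T^{Y'}\cap Q''|\ge(3-o(1))\nu$$
for both successors $Q''$ of $Q'$. Now apply (15) to
$$\Phi(X)=\max_{Y'\subset X\cap Q',\ |Y'|\le\nu}\ \min_{Q''}E|\xi_T^{Y'}\cap Q''|.$$
Since $E\Phi(\xi_T^Y)\ge(3-o(1))\nu$, this proves the second assertion.

For the first, choose $\nu$ nodes of $Q$ uniformly at random. Their expected value of $\Gamma$ is at most $C\nu^2Tu(T)=o(\nu)$, and on average $o(\nu)$ of them are infertile. Some choice is therefore a seed. ∎

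Infect all nodes of $Q_{00}$. Call $(i,j)$ *closed* if $Q_{ij}$ is irregular, or if the infection contains a seed of $Q_{ij}$ at time $(i+j)T$ and the first such seed, in a fixed order, fails to produce seeds of both successors.

Consider $v$ sites at mutual sup-distance greater than $10L_0$. Their tori use disjoint cubes. Conditioning on the graph and then on successive times shows that all $v$ are closed with probability at most $q^v$, where $q$ is smaller than any power of $1/L_0$.

Group the sites into squares of side $L_0$, and close a square if it contains a closed site. Then $v$ squares at mutual distance greater than $11$ are all closed with probability at most $(L_0^2q)^v$. The Peierls argument for oriented percolation [15] gives, with probability $1-o(1)$, an infinite oriented path of open squares from the origin. The infection follows this path to infinity. This proves survival, and Theorem 1. ∎

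### C. Connectivity Radius Design

The estimates also apply to the finite graphs of [3], including the connectivity regime $N\asymp\log n$.

**Corollary 11.** *Fix $d\ge3$ and $\vartheta\in(0,1)$. Let $n\to\infty$, with $\tau=\delta/\beta\to\infty$ and $\tau=n^{o(1)}$. Put $B_\tau=c_3\log\tau$ if $d=3$, and $B_\tau=c_d$ otherwise. Define $r_\pm$ by*
$$nV^{(d)}r_\pm^d=\tau-(1\mp\vartheta)B_\tau/\tau.$$
*On the unit torus, infect all nodes within distance $\tau^2r$ of a given point. The probability that the infection ever reaches distance $\sqrt r$ from that point tends to $0$ for $r=r_-$ and to $1$ for $r=r_+$.*

*Proof.* The ball of radius $2\sqrt r$ has volume $o(1)$. Inside it, the nodes can therefore be coupled to agree with a Poisson process with probability $1-o(1)$. After rescaling, its radius exceeds every power of $N$.

For $r_-$, apply Lemma 9 at the first scale with $L_i\ge N^3$. For $r_+$, apply Section V-B. In both cases, use monotonicity in $\lambda$ and a smaller value of $\vartheta$. ∎

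In particular, for $d\ge3$ and large $\tau$, keeping the mean degree below $\delta/\beta$ is not quite enough. The corollary gives the asymptotic size of the margin that is needed.

## VI. Conclusions

We have determined the first nonzero correction to the mean-degree threshold for the stochastic SIS epidemic on random geometric graphs of dimension at least three. The closed walks that shift the threshold of a lattice cancel, and the term that remains favors the virus. The results are asymptotic in the mean degree and give no explicit bound for small degrees. In the plane we have proved the cancellation but have not identified the next term, which we expect to be bounded. On the line all components are finite, so there is no threshold in this sense.

## References

[1] Y. Wang, D. Chakrabarti, C. Wang and C. Faloutsos, "Epidemic spreading in real networks: an eigenvalue viewpoint," *Proc. SRDS*, 2003.

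[2] A. Ganesh, L. Massoulié and D. Towsley, "The effect of network topology on the spread of epidemics," *Proc. IEEE INFOCOM*, 2005.

[3] V. M. Preciado and A. Jadbabaie, "Spectral analysis of virus spreading in random geometric networks," *Proc. IEEE CDC*, 2009.

[4] L. Ménard and A. Singh, "Percolation by cumulative merging and phase transition for the contact process on random graphs," *Ann. Sci. Éc. Norm. Supér.* 49, 2016.

[5] V. H. Can, "Super-exponential extinction time of the contact process on random geometric graphs," *Combin. Probab. Comput.* 27, 2018.

[6] M. Bramson, R. Durrett and G. Swindle, "Statistical mechanics of crabgrass," *Ann. Probab.* 17, 1989.

[7] R. Durrett and E. A. Perkins, "Rescaled contact processes converge to super-Brownian motion in two or more dimensions," *Probab. Theory Relat. Fields* 114, 1999.

[8] R. van der Hofstad and A. Sakai, "Critical points for spread-out self-avoiding walk, percolation and the contact process above the upper critical dimensions," *Probab. Theory Relat. Fields* 132, 2005.

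[9] O. Ovaskainen and S. J. Cornell, "Asymptotically exact analysis of stochastic metapopulation dynamics with explicit spatial structure," *Theor. Popul. Biol.* 69, 2006.

[10] H. K. Janssen, "Renormalized field theory of the Gribov process with quenched disorder," *Phys. Rev. E* 55, 1997.

[11] M. Doi, "Second quantization representation for classical many-particle system," *J. Phys. A* 9, 1976.

[12] C. Landim, J. Quastel, M. Salmhofer and H.-T. Yau, "Superdiffusivity of asymmetric exclusion process in dimensions one and two," *Comm. Math. Phys.* 244, 2004.

[13] J. Lampart, "A nonrelativistic quantum field theory with point interactions in three dimensions," *Ann. Henri Poincaré* 20, 2019.

[14] A. Klein, "Extinction of contact and percolation processes in a random environment," *Ann. Probab.* 22, 1994.

[15] T. M. Liggett, *Stochastic Interacting Systems: Contact, Voter and Exclusion Processes*, Springer, 1999.

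[16] M. Aizenman and C. M. Newman, "Tree graph inequalities and critical behavior in percolation models," *J. Stat. Phys.* 36, 1984.

[17] C. Bezuidenhout and G. Grimmett, "Exponential decay for subcritical contact and percolation processes," *Ann. Probab.* 19, 1991.

[18] D. A. Freedman, "On tail probabilities for martingales," *Ann. Probab.* 3, 1975.

[19] G. Last and M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press, 2017.

[20] I. W. Herbst, "Spectral theory of the operator $(p^2+m^2)^{1/2}-Ze^2/r$," *Comm. Math. Phys.* 53, 1977.

[21] G. Last and M. Penrose, "Martingale representation for Poisson processes with applications to minimal variance hedging," *Stochastic Process. Appl.* 121, 2011.
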